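\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem_sup}{Theorem}
\newtheorem{corollary_sup}{Corollary}

\newcommand{\Hw}{\mathcal{H}_w}
\newcommand{\Etr}{\mathcal{E}_{tr}}
\newcommand{\IV}{\mathsf{IV}}
\newcommand{\EIRM}{\mathsf{EIRM}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Invariant Risk Minimization Games Through One Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictors that rely on spurious correlations can fail when the environment changes, and invariant risk minimization responds by asking for a classifier that is optimal in all training environments at once. Ahuja, Shanmugam, Varshney and Dhurandhar proved that when the classifiers form a vector space, the invariant predictors are exactly the Nash equilibrium outcomes of an ensemble game. We prove their theorem in full from one identity: the set of ensembles that an environment can reach on its own is the whole classifier class. Equilibrium and invariance are then the same minimization problem. The proof needs no separate inclusions, contradictions or auxiliary classifiers. It also covers ReLU networks under any loss, a case that was originally treated by universal approximation under a Lipschitz loss. Finally, for closed classes and least squares, we show that the identity is necessary as well as sufficient.
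\end{abstract}

\section{Introduction}

An image classifier that has only seen cows on grass may miss a cow on a beach \cite{beery}. The background was a good predictor in training, but an unreliable one. Invariant risk minimization (IRM) \cite{irm} guards against such features by looking for a representation on which one classifier is best in every training environment.

In \cite{games}, this requirement is turned into a game. Each of $m$ environments picks a classifier from a class $\Hw$, and is charged its own risk for the \emph{average} of the $m$ picks. The main theorem of \cite{games} says that if $\Hw$ is a vector space, then a profile is a Nash equilibrium exactly when its average is invariant.

Why should the two notions agree? Suppose the opponents of an environment pick classifiers with sum $s \in \Hw$. The averages still available to that environment form the set
\[
\tfrac{1}{m}(\Hw+s)=\Hw .
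\]
So the environment minimizes its risk over $\Hw$, whatever the others do, and this is what invariance asks of it. That is the whole argument.

The original proof is already short and elementary, and the linear algebra behind our identity is implicit in it. The gain for vector spaces is therefore one of economy: a single equality of feasible sets replaces two arguments by contradiction. For ReLU networks the gain is larger, since an approximation theorem, a continuity estimate and a hypothesis on the loss are all removed. We also prove a converse, which shows that for closed classes the identity captures exactly what the theorem needs.

\section{Related Work}

\subsection{Invariance and Ensemble Games}

IRM \cite{irm} builds on invariant causal prediction \cite{peters}. The ensemble game, Theorem~\ref{thm:main} and Corollary~\ref{cor:main} are due to \cite{games}, whose proof is the closest earlier work and the simplest previous proof that we know. It establishes two inclusions. For the first, a profitable deviation is averaged into a better classifier. For the second, a better classifier $w'$ is converted into the deviation $mw'-s$. The extension to ReLU networks revisits both steps with the approximation theorem of \cite{lu}.

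Later work applies the game to language modeling \cite{peyrard} and federated learning \cite{fl}, and quotes the equivalence from \cite{games}. In \cite{lrg}, the equilibria of two-environment linear regression are computed. It is also shown there that restricting the weights to a box produces equilibria that need not be invariant. Theorem~\ref{thm:converse} below places that phenomenon in a general characterization.

\subsection{Aggregative Games and Exact Representation by Networks}

Treating a player as choosing the aggregate of all actions, instead of its own contribution, is a standard device in economics. It appears in the common agency model of Bernheim and Whinston \cite{bw} and is developed for aggregate games by Martimort and Stole \cite{ms}. Our proof is an instance of this idea.

ReLU networks compute exactly the continuous piecewise linear functions \cite{arora}, and bounded width suffices on a cube \cite{hanin}. Proposition~\ref{prop:relu} is a variant of these results. Its proof adapts the construction of Hanin \cite{hanin}, and is included to keep the paper self-contained.

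\section{Preliminaries}

\subsection{Game Theory Concepts}

In a normal form game, each player selects an action and pays a cost that depends on the whole profile of actions. A profile is a (pure) \textbf{Nash equilibrium} (NE) if each player's action minimizes that player's cost when the other actions are held fixed.

\subsection{Invariant Risk Minimization}

Let $\Etr=\{1,\dots,m\}$, with $m\ge1$, be the set of training environments. Environment $e$ has data $(X^e,Y^e)$ and assigns the risk $R^e(f)=\mathbb{E}[\ell(f(X^e),Y^e)]$ to a predictor $f:\mathcal{X}\to\mathbb{R}^k$. Predictors have the form $w\circ\Phi$. The representation $\Phi:\mathcal{X}\to\mathcal{Z}\subseteq\mathbb{R}^d$ belongs to a class $\mathcal{H}_\Phi$, and the classifier $w:\mathcal{Z}\to\mathbb{R}^k$ belongs to a nonempty class $\Hw$. We assume nothing about $\mathcal{H}_\Phi$, the data or the loss $\ell$, except that the risks are defined.

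\textbf{Invariant predictor:} The predictor $w\circ\Phi$ is invariant if
\begin{equation}\label{eq:iv}
w\in\argmin_{v\in\Hw}R^e(v\circ\Phi)\qquad\text{for all } e\in\Etr .
\end{equation}
The set of these predictors is $\hat{\mathcal{S}}^{\IV}$.

\section{Ensemble Invariant Risk Minimization Games}

\subsection{Game-Theoretic Reformulation}

We recall the game $\Gamma^{\EIRM}$ of \cite{games}. A representation $\Phi\in\mathcal{H}_\Phi$ is fixed and the players are the environments. Player $e$ selects $w^e\in\Hw$ and pays $R^e(w\circ\Phi)$, where $w=\frac1m\sum_{q}w^q$ is the \emph{ensemble}. The set of predictors $w\circ\Phi$ obtained from equilibria, as $\Phi$ varies, is $\hat{\mathcal{S}}^{\EIRM}$.

The theorem compares two finer sets, which remember the individual classifiers. Among all tuples $(\Phi,\{w^q\}_{q=1}^m,w)$ with $\Phi\in\mathcal{H}_\Phi$, $w^q\in\Hw$ and $w=\frac1m\sum_q w^q$,
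\begin{itemize}
\item $\tilde{\mathcal{S}}^{\IV}$ consists of those that satisfy \eqref{eq:iv};
\item $\tilde{\mathcal{S}}^{\EIRM}$ consists of those for which $\{w^q\}_{q=1}^m$ is a NE given $\Phi$.
\end{itemize}

\subsection{Equivalence Between NE and Invariant Predictors}

The hypothesis is the same as in \cite{games}.

\begin{assumption}\label{ass:affine}
\textbf{Affine closure:} $\Hw$ is a real vector space under pointwise operations.
\end{assumption}

\begin{theorem}[\cite{games}]\label{thm:main}
Under Assumption~\ref{ass:affine}, $\tilde{\mathcal{S}}^{\IV}=\tilde{\mathcal{S}}^{\EIRM}$.
\end{theorem}

\begin{corollary}[\cite{games}]\label{cor:main}
Under Assumption~\ref{ass:affine}, $\hat{\mathcal{S}}^{\IV}=\hat{\mathcal{S}}^{\EIRM}$.
\end{corollary}

All proofs are in the Appendix. The proof of Theorem~\ref{thm:main} uses no other result. It rests on the identity
\begin{equation}\label{eq:id}
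\mathcal{A}^e=\Hw,\qquad\text{where}\quad
\mathcal{A}^e:=\Big\{\tfrac1m\Big(u+\sum_{q\ne e}w^q\Big)\;\Big|\;u\in\Hw\Big\}.
\end{equation}

\textbf{Significance of the identity}
\begin{itemize}
\item It does not involve the risks. For this reason the theorem needs no convexity, no continuity and no assumption that minimizers exist.
\item It also applies away from equilibrium. When risks are finite, the supremum of what $e$ can gain by deviating equals the excess risk $R^e(w\circ\Phi)-\inf_{v\in\Hw}R^e(v\circ\Phi)$. Hence a profile is an $\varepsilon$-equilibrium exactly when its ensemble is $\varepsilon$-optimal in every environment.
\item It holds exactly for ReLU networks of arbitrary depth (Proposition~\ref{prop:relu}), so they need no separate version of the proof.
\end{itemize}

\subsection{Necessity of the Identity}

\emph{Can the equivalence hold for a class that violates \eqref{eq:id}?} For closed classes it cannot, even if we only require it for noiseless regression.

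\begin{assumption}\label{ass:closed}
We have $m\ge2$, $\mathcal{X}=\mathcal{Z}$, and the only representation is the identity map. The class $\Hw$ is a nonempty closed subset of $L^2(\mu;\mathbb{R}^k)$ for a probability measure $\mu$ on $\mathcal{Z}$, with functions identified when they agree $\mu$-almost everywhere.
\end{assumption}

A \emph{noiseless regression problem} is given by targets $f_1,\dots,f_m\in L^2(\mu;\mathbb{R}^k)$, with $X^e\sim\mu$, $Y^e=f_e(X^e)$ and the squared loss. Its risks are $R^e(v)=\|v-f_e\|^2$.

\begin{theorem}\label{thm:converse}
Under Assumption~\ref{ass:closed}, the following are equivalent.
\begin{itemize}
\item[(a)] $\tilde{\mathcal{S}}^{\IV}=\tilde{\mathcal{S}}^{\EIRM}$ for every noiseless regression problem.
\item[(b)] Identity \eqref{eq:id} holds for every profile and every environment.
\item[(c)] $\Hw$ is a translate of a vector space.
\end{itemize}
\end{theorem}

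\textbf{Significance of Theorem~\ref{thm:converse}.} In this setting, the identity used in our proof is equivalent to the conclusion, and Assumption~\ref{ass:affine} is optimal up to translation. In particular, the equivalence fails in some regression problem for every closed bounded class with more than one element.

\section{Conclusion}

In the ensemble game over a vector space, every environment can reach every classifier. Its best response problem is therefore its own risk minimization problem, and the main theorem of \cite{games} follows at once. The same proof applies to deep ReLU networks, and among closed classes in $L^2$ it applies to every class for which the equivalence holds in all noiseless regression problems.

\section{Appendix}

\subsection{Examples of hypothesis classes that satisfy affine closure}

Linear classifiers, reproducing kernel Hilbert spaces, linear spans of weak learners and $L^p$ spaces are vector spaces. The remaining example in \cite{games} is the class of ReLU networks of arbitrary depth, which is treated there on a compact domain by approximation.

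A ReLU network is a map $T_L\circ\sigma\circ\cdots\circ\sigma\circ T_1$, where $L\ge1$, the $T_i$ are affine, and $\sigma(t)=\max(t,0)$ acts on each coordinate. Its width is the largest dimension of a hidden layer.

\begin{proposition}[cf.\ \cite{arora,hanin}]\label{prop:relu}
The functions $\mathcal{Z}\to\mathbb{R}^k$ computed by ReLU networks form a vector space. If $\mathcal{Z}$ is bounded, the same space is obtained from networks of width at most $W$, for any $W\ge d+k+1$.
\end{proposition}

\begin{proof}
Let $\mathcal{P}$ be the set of differences $g-h$, where $g$ and $h$ are maxima of finitely many affine functions on $\mathbb{R}^d$. Such maxima are closed under sums and nonnegative multiples, so $\mathcal{P}$ is a vector space. It contains the affine functions, and it is closed under $\sigma$ because $\sigma(g-h)=\max(g,h)-h$. Thus every network computes an element of $\mathcal{P}^k$.

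To compute a given element of $\mathcal{P}^k$, keep a state $(z,y,r)\in\mathbb{R}^d\times\mathbb{R}^k\times\mathbb{R}$, initially $(z,0,0)$. A maximum of affine functions $a_1,\dots,a_n$ is placed in $r$ by the steps
\[
r\leftarrow a_1(z),\qquad r\leftarrow a_j(z)+\sigma\big(r-a_j(z)\big)\quad(j=2,\dots,n).
\]
It is then added to or subtracted from the appropriate coordinate of $y$. After $2k$ maxima, output $y$. Each non-affine step uses one hidden neuron, and the other $d+k$ coordinates must pass through that layer unchanged. In general, use $t=\sigma(t)-\sigma(-t)$. If $\mathcal{Z}$ is bounded, these coordinates are bounded on $\mathcal{Z}$, so $t=\sigma(t+C)-C$ with a large constant $C$ does this with one neuron each. Merging consecutive affine maps gives a network, of width at most $d+k+1$ in the bounded case. Both classes therefore equal the restriction of $\mathcal{P}^k$ to $\mathcal{Z}$.
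\end{proof}

For scalar outputs, this includes the networks of width $d+4$ from \cite{lu}. Theorem~\ref{thm:main} applies to all these classes with an arbitrary loss.

\subsection{Theorems and Proofs}

\begin{theorem_sup}
Under Assumption~\ref{ass:affine}, $\tilde{\mathcal{S}}^{\IV}=\tilde{\mathcal{S}}^{\EIRM}$.
\end{theorem_sup}

\begin{proof}
Fix a tuple $(\Phi,\{w^q\}_{q=1}^m,w)$. By varying its own action, environment $e$ produces exactly the ensembles in
\[
\mathcal{A}^e=\tfrac1m\Big(\Hw+\sum_{q\ne e}w^q\Big)=\Hw ,
\]
since a vector space is unchanged by adding one of its elements or by multiplying by $1/m$. So the NE condition, that $w$ minimizes $v\mapsto R^e(v\circ\Phi)$ over $\mathcal{A}^e$ for every $e$, is the invariance condition \eqref{eq:iv}.
\end{proof}

\begin{corollary_sup}
Under Assumption~\ref{ass:affine}, $\hat{\mathcal{S}}^{\IV}=\hat{\mathcal{S}}^{\EIRM}$.
\end{corollary_sup}

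\begin{proof}
Every $w\in\Hw$ is the ensemble of the profile $(w,\dots,w)$. Hence the two sets are the images of $\tilde{\mathcal{S}}^{\IV}$ and $\tilde{\mathcal{S}}^{\EIRM}$ under $(\Phi,\{w^q\}_{q=1}^m,w)\mapsto w\circ\Phi$.
\end{proof}

\begin{theorem_sup}
Under Assumption~\ref{ass:closed}, statements (a), (b) and (c) are equivalent.
\end{theorem_sup}

\begin{proof}
First note that if $\Hw$ contains the ensemble of every profile, then it is convex. Indeed, for $b,u\in\Hw$, the set $\{t\in[0,1]\mid b+t(u-b)\in\Hw\}$ is closed and contains $0$ and $1$. With any two points $t<t'$ it contains the intermediate point $(t+(m-1)t')/m$. It therefore has no gaps and equals $[0,1]$.

(b) $\Rightarrow$ (a). The proof of Theorem~\ref{thm:main} uses only \eqref{eq:id}.

(a) $\Rightarrow$ (b). Given a profile with ensemble $w$, take every target equal to $w$. All risks vanish, so the profile is a NE, and (a) gives $w\in\Hw$. Thus $\mathcal{A}^e\subseteq\Hw$ always holds, and $\Hw$ is convex.

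Now fix $e$, the actions $w^q$ for $q\ne e$, and $v\in\Hw$. The set $\mathcal{A}^e$ is nonempty, closed and convex in a Hilbert space, so it has a point $p$ nearest to $v$. Choose $w^e$ so that the ensemble is $p$, and take $f_e=v$ and $f_q=p$ for $q\ne e$. Player $e$ is best responding and the others have zero risk, so this profile is a NE. By (a), $p$ minimizes the distance to $v$ over $\Hw$. Hence $v=p\in\mathcal{A}^e$.

(b) $\Rightarrow$ (c). Every ensemble lies in $\mathcal{A}^e=\Hw$, so $\Hw$ is convex. Let all opponents of $e$ play the same $b\in\Hw$. Then \eqref{eq:id} reads $\Hw-b=m(\Hw-b)$. For $u\in\Hw$ this gives $b+m^j(u-b)\in\Hw$ for all integers $j\ge0$, so by convexity $\Hw$ contains the ray from $b$ through $u$. Exchanging $b$ and $u$ gives the whole line. A nonempty set that contains the line through any two of its points is a translate of a vector space.

(c) $\Rightarrow$ (b). If $\Hw=b+V$ for a vector space $V$, then $\mathcal{A}^e=\frac1m(mb+V)=b+V$.
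\end{proof}

\begin{thebibliography}{99}

\bibitem{beery} S.~Beery, G.~Van Horn, and P.~Perona, ``Recognition in terra incognita,'' \emph{ECCV}, 2018.

\bibitem{irm} M.~Arjovsky, L.~Bottou, I.~Gulrajani, and D.~Lopez-Paz, ``Invariant risk minimization,'' arXiv:1907.02893, 2019.

\bibitem{games} K.~Ahuja, K.~Shanmugam, K.~R. Varshney, and A.~Dhurandhar, ``Invariant risk minimization games,'' arXiv:2002.04692, 2020.

\bibitem{peters} J.~Peters, P.~B\"uhlmann, and N.~Meinshausen, ``Causal inference by using invariant prediction: identification and confidence intervals,'' \emph{Journal of the Royal Statistical Society, Series B}, vol.~78, 2016.

\bibitem{lu} Z.~Lu, H.~Pu, F.~Wang, Z.~Hu, and L.~Wang, ``The expressive power of neural networks: A view from the width,'' \emph{NeurIPS}, 2017.

\bibitem{peyrard} M.~Peyrard et al., ``Invariant language modeling,'' arXiv:2110.08413, 2021.

\bibitem{fl} S.~Gupta, K.~Ahuja, M.~Havaei, N.~Chatterjee, and Y.~Bengio, ``FL Games: A federated learning framework for distribution shifts,'' arXiv:2205.11101, 2022.

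\bibitem{lrg} K.~Ahuja, K.~Shanmugam, and A.~Dhurandhar, ``Linear regression games: Convergence guarantees to approximate out-of-distribution solutions,'' arXiv:2010.15234, 2020.

\bibitem{bw} B.~D. Bernheim and M.~D. Whinston, ``Common agency,'' \emph{Econometrica}, vol.~54, 1986.

\bibitem{ms} D.~Martimort and L.~Stole, ``Representing equilibrium aggregates in aggregate games with applications to common agency,'' \emph{Games and Economic Behavior}, 2012.

\bibitem{arora} R.~Arora, A.~Basu, P.~Mianjy, and A.~Mukherjee, ``Understanding deep neural networks with rectified linear units,'' \emph{ICLR}, 2018, arXiv:1611.01491.

\bibitem{hanin} B.~Hanin, ``Universal function approximation by deep neural nets with bounded width and ReLU activations,'' arXiv:1708.02691, 2017.

\end{thebibliography}

\end{document}
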